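\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{defn}[thm]{\bf Definition}
\newtheorem{rem}[thm]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\Ran}{\mathcal R}
\newcommand{\Ker}{\mathcal N}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Quasi--additivity of Moore--Penrose metric generalized inverses and
Hilbert summands of smooth reflexive strictly convex spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
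The perturbation theorems of Cao and Xue for the Moore--Penrose metric
generalized inverse $T^M$ require $T^M$ to be quasi--additive on the range of the
perturbation $\delta T$. We ask on which spaces every operator has a nonzero
perturbation of this kind. All spaces are real, reflexive, strictly convex and
smooth. For $2\le r<\dim X$, we prove that the metric projector onto each closed
subspace of codimension $r$ is quasi--additive on some vector outside that
subspace if and only if $X=H\oplus_2Z$ with $H$ a Hilbert space and $\dim Z<r$.
If $X$ is separable and $1\le k\le\dim X-2$, the same property of the subspaces of
dimension $k$ holds if and only if $X=\ell_2^{k+1}\oplus_2Z$. Within this class
of spaces, these results extend the Blaschke--Kakutani and Rudin--Smith
characterizations of Hilbert space. As an application, we determine when every
operator of a given finite rank has a small nonzero perturbation which satisfies
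the quasi--additivity hypothesis and yields the simplest expression
$(I+T^M\delta T)^{-1}T^M$.
\vspace{3mm}

\noindent{2020 {\it Mathematics Subject Classification\/}: Primary 46B20;
Secondary 47A05, 46C15, 41A65, 52A21}

\noindent{{\it Key words}: Metric generalized inverses, quasi--additivity, metric
projectors, Hilbert summands, shadow boundaries}
\end{abstract}

\section{Introduction}

In what follows, all Banach spaces are real, reflexive, strictly convex and
smooth. We write $B(X,Y)$ for the space of bounded linear operators from $X$ to
$Y$, and $\Ker(T)$, $\Ran(T)$ for the kernel and the range of $T$. Each closed
subspace $N$ has a metric projector $\pi_N$, which sends a vector to its nearest
point in $N$. If $\Ran(T)$ is closed, then the equation $Tx=y$ has a unique best
approximate solution of least norm, denoted by $T^My$. The mapping $T^M$ is the
Moore--Penrose metric generalized inverse of $T$; it goes back to Nashed and
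Votruba \cite{NV} and to H.~Wang and Y.~Wang \cite{WW}. Both $\pi_N$ and $T^M$
are homogeneous, but in general they are not additive.

In \cite{CX1,CX2}, Cao and Xue studied perturbations $\bar T=T+\delta T$ under
the hypothesis that $T^M$ is quasi--additive on $\Ran(\delta T)$, that is,
\begin{equation}\label{eq:QA}
T^M(y+w)=T^My+T^Mw\qquad\text{for all } y\in Y,\ w\in\Ran(\delta T).
\end{equation}
For small perturbations satisfying \eqref{eq:QA}, they showed in
\cite[Theorem 3.4]{CX1} that $\bar T^M$ has the simplest expression
$(I_X+T^M\delta T)^{-1}T^M$ exactly when the kernel and the range do not change.
The hypothesis \eqref{eq:QA} differs from quasi--additivity on all of $\Ran(T)$.
The latter amounts to the linearity of $\pi_{\Ker(T)}$, which is assumed, for
instance, in the recent convergence results of Math\'e and Hofmann \cite{MH} for
iterative schemes. Linearity is well understood. If $\pi_N$ is linear for all
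closed $N$ of a fixed codimension $r$, $2\le r<\dim X$, or of a fixed dimension
$k$, $1\le k\le\dim X-2$, then $X$ is a Hilbert space. Theorems of this type are
due to Blaschke \cite{Bl}, Kakutani \cite{Ka}, James \cite{Ja}, Hirschfeld
\cite{Hi} and Rudin and Smith \cite{RS}; see also \cite{Si}. Recent work includes
a local Blaschke--Kakutani theorem \cite{IMN}, a study of flat shadow boundaries
from point light sources \cite{Za}, and further criteria for the linearity of
metric projectors \cite{BL,Ne}.

For a perturbation of rank one, however, \eqref{eq:QA} asks for additivity in a
single direction, and this direction may depend on $T$. The theorems just quoted
do not address such a condition. This leads to the following problem, which to
our knowledge has not been considered: on which spaces does every operator of a
given rank have a nonzero perturbation satisfying \eqref{eq:QA}? In particular,
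when does every such operator have a nonzero perturbation for which the theorem
of Cao and Xue gives the simplest expression?

These conditions do not force the spaces to be Hilbert spaces, but they force a
Hilbert summand of a definite size. Let $h(X)$ and $d(X)$ be the dimension and
the codimension of the largest Hilbert space $H$ with $X=H\oplus_2Z$
isometrically. We count the independent vectors, modulo $N$, on which $\pi_N$ is
quasi--additive. Theorem \ref{thm:main} shows that the least value of this number
over the closed subspaces of codimension $r$, $2\le r<\dim X$, is
$\max\{r-d(X),0\}$. If $X$ is separable, its least value over the subspaces of
dimension $k$, $1\le k\le\dim X-2$, is $\max\{h(X)-k,0\}$. The theorem also
covers subspaces of infinite dimension and codimension. No second derivative of
the norm is used, and nothing is assumed about the way the additive directions
depend on $N$. The main step is a comparison of signs at the four vertices of a
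parallelogram, by which additive directions give rise to isometric reflections.

The last section returns to generalized inverses. For $2\le r<\dim X$ and
$r\le\dim Y$, we show that every $T\in B(X,Y)$ of rank $r$ has a small nonzero
perturbation satisfying \eqref{eq:QA} and yielding the simplest expression if and
only if $d(X)<r$. If moreover $Y$ is separable and $r\le\dim Y-2$, then every
such $T$ has a nonzero perturbation satisfying \eqref{eq:QA} if and only if
$d(X)<r$ or $h(Y)>r$.

\section{Preliminaries}

This section fixes the notation and collects some elementary facts. For duality
mappings and best approximation we refer to \cite{Ci,Si}. The class of reflexive,
strictly convex and smooth spaces is stable under passing to closed subspaces and
to duals, and hence to quotients. Dimensions and codimensions take values in
$\{0,1,2,\dots,\infty\}$, while $j,k,r$ always denote positive integers. We write
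$X=X_1\oplus_2X_2$ if $X$ is the direct sum of the closed subspaces $X_1,X_2$ and
$\|x_1+x_2\|^2=\|x_1\|^2+\|x_2\|^2$ for $x_i\in X_i$.

\begin{defn}[cf. \cite{CX1}]
Let $S\colon X\to Y$ be homogeneous, that is, $S(tx)=tSx$ for all $t\in\RR$. Put
$$
Q(S)=\{z\in X\mid S(x+z)=Sx+Sz\ \text{ for all } x\in X\}.
$$
The mapping $S$ is called quasi--additive on a set $M$ if $M\subset Q(S)$.
\end{defn}

The set $Q(S)$ is closed under addition. If $z\in Q(S)$ and $t\ne0$, then
$S(x+tz)=tS(x/t+z)=Sx+tSz$. So $Q(S)$ is a linear subspace, and $S$ is linear on
it.

The duality mapping $J=J_X\colon X\to X^*$ is determined by
$\pr{Jx}{x}=\|x\|^2=\|Jx\|^2$. It is a homogeneous bijection with inverse
$J_{X^*}$, and it is norm--to--weak continuous. Thus $\pr{Jx}{u}$ is jointly
continuous in $(x,u)$, and $J$ takes linearly independent pairs to linearly
independent pairs. Moreover,
$$
\frac{d}{dt}\|x+tu\|^2=2\pr{J(x+tu)}{u}.
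$$
The duality mapping of a closed subspace $E$ is $x\mapsto (Jx)|_E$.

Let $N$ be a closed subspace of $X$. The metric projector $\pi_N$ is homogeneous
and quasi--additive on $N$. Its kernel is the metric complement
$$
G(N)=\{x\in X\mid \|x\|=\dist(x,N)\}=J^{-1}(N^\perp).
$$

\begin{defn}
For a closed subspace $N$ of $X$, put
$$
L(N)=\{z\in X\mid G(N)+z\subset G(N)\}.
$$
For $v\ne0$ we write $G(v)$ and $L(v)$ in place of $G(\RR v)$ and $L(\RR v)$.
\end{defn}

\begin{lem}\label{lem:L}
Let $N$ be a closed subspace of $X$.
\begin{enumerate}
\item[$(1)$] $L(N)=Q(\pi_N)\cap G(N)$. This set is a linear subspace, and
$Q(\pi_N)=N\oplus L(N)$.
\item[$(2)$] If $v\ne0$ and $z\in L(v)$, then $\pr{J(x+z)}{v}$ and $\pr{Jx}{v}$
have the same sign $(+$, $-$ or $0)$ for every $x\in X$.
\item[$(3)$] Let $N_0\subset N$ be a closed subspace and let
$q\colon X\to X/N_0$ be the quotient map. Then $\dim L(N)\le\dim L(qN)$.
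\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $z\in L(N)$. Then $z\in G(N)$, since $0\in G(N)$. For every $x$ we have
$x-\pi_Nx+z\in G(N)$, so $\pi_N(x+z)=\pi_Nx$ and $z\in Q(\pi_N)$. The reverse
inclusion is clear. Hence the restriction of $\pi_N$ to $Q(\pi_N)$ is a linear
projector with range $N$ and kernel $L(N)$.

(2) The line $x+\RR z$ either lies in $G(v)$ or misses it. So the continuous
function $t\mapsto\pr{J(x+tz)}{v}$ vanishes everywhere or nowhere.

(3) We have $\dist(x,N)=\dist(qx,qN)\le\|qx\|\le\|x\|$. Therefore $q$ maps $G(N)$
into $G(qN)$ and preserves the norm there. It maps onto $G(qN)$, because each
coset has a representative of the same norm. Thus $q$ maps $L(N)$ injectively
into $L(qN)$.
\end{proof}

Next we describe the largest Hilbert summand.

\begin{defn}
Let $\HH(X)$ be the set of all $z\in X$ such that
\begin{equation}\label{eq:H}
\|x+z\|^2=\|x\|^2+2\pr{Jz}{x}+\|z\|^2
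\end{equation}
for all $x\in X$.
\end{defn}

These are the $L^2$--summand vectors of \cite{CH,AG}. The next lemma is
essentially known from that theory, and we include the short proof which is
available in our setting.

\begin{lem}\label{lem:H}
The set $\HH(X)$ is a closed subspace. Put $h(X)=\dim\HH(X)$ and
$d(X)=\codim\HH(X)$. Then
\begin{enumerate}
\item[$(1)$] $\HH(X)=Q(J)$, and $\pr{Jx}{z}=\pr{Jz}{x}$ for $z\in\HH(X)$, $x\in X$;
\item[$(2)$] $\HH(X)$ is a Hilbert space, and $X=\HH(X)\oplus_2Z$ with
$\HH(Z)=\{0\}$;
\item[$(3)$] if $X=H\oplus_2Z'$ and $H$ is a Hilbert space, then $H\subset\HH(X)$;
\item[$(4)$] $J$ maps $\HH(X)$ linearly onto $\HH(X^*)$, $h(X^*)=h(X)$ and
$d(X^*)=d(X)$.
\end{enumerate}
\end{lem}

\begin{proof}
The set $\HH(X)$ is closed by continuity. Differentiating \eqref{eq:H} with
respect to $x$ gives $J(x+z)=Jx+Jz$. Conversely, if $z\in Q(J)$, then
$\frac{d}{dt}\|z+tx\|^2=2\pr{Jz}{x}+2t\|x\|^2$, and integration gives
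\eqref{eq:H}. So $\HH(X)=Q(J)$ is a subspace. Replacing $z$ by $tz$ in
\eqref{eq:H} and differentiating at $t=0$ completes the proof of (1).

By (1), $\pr{Jz}{z'}$ is an inner product on $\HH(X)$ which induces the norm. Let
$Z$ be the common kernel of the functionals $Jz$, $z\in\HH(X)$. The Riesz
representation theorem gives $X=\HH(X)+Z$ and $J(\HH(X))=Z^\perp$, and
\eqref{eq:H} gives $X=\HH(X)\oplus_2Z$. The duality mapping of $X_1\oplus_2X_2$
acts coordinatewise, so $\HH(X_1\oplus_2X_2)=\HH(X_1)\oplus\HH(X_2)$. This proves
(2) and (3). Finally, $\HH(X^*)=Q(J^{-1})=J(Q(J))=Z^\perp$, which proves (4).
\end{proof}

\begin{defn}[\cite{WW}]
Let $T\in B(X,Y)$ have closed range. The Moore--Penrose metric generalized
inverse of $T$ is the unique bounded homogeneous mapping $T^M\colon Y\to X$ with
$$
TT^MT=T,\quad T^MTT^M=T^M,\quad T^MT=I_X-\pi_{\Ker(T)},\quad TT^M=\pi_{\Ran(T)}.
$$
\end{defn}

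It exists for every such $T$, since all closed subspaces of our spaces are
Chebyshev; see \cite[Corollary 2.5]{CX2}.

\section{The quasi--additivity of metric projectors and the largest Hilbert summand}

We first treat projectors onto lines, in Lemmas \ref{lem:axis}--\ref{lem:line}.
Three further lemmas, on Hilbert summands of subspaces, will then allow us to
pass to the general case.

Call a nonzero vector $z\in X$ an \emph{axis} if
$$
J(x+tz)\in\spn\{Jx,Jz\}\qquad\text{for all } x\in X,\ t\in\RR.
$$
Every nonzero vector of $\HH(X)$ is an axis, and the following lemma is a partial
converse. The idea of obtaining Hilbert subspaces from infinitely many isometric
reflections is well known; see \cite{SZ,BR}.

\begin{lem}\label{lem:axis}
If $X$ is separable and $\dim X\ge3$, then at most countably many axes of norm
one lie outside $\HH(X)$.
\end{lem}

\begin{proof}
Let $z$ be an axis of norm one and let $M$ be the kernel of $Jz$, so that
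$\dim M\ge2$. We claim that
\begin{equation}\label{eq:profile}
\|x+tz\|=\|y+tz\|\qquad\text{whenever } x,y\in M,\ \|x\|=\|y\|,\ t\in\RR.
\end{equation}
We may assume $x\neq0$. In a two--dimensional subspace of $M$, join $x$ to $y$ by
a $C^1$ curve $\gamma$ of constant norm. Both $J\gamma(s)$ and $Jz$ annihilate
$\gamma'(s)$. Hence so does $J(\gamma(s)+tz)$, and $\|\gamma(s)+tz\|$ is constant.
This proves the claim.

We draw two consequences from \eqref{eq:profile}. First, any two planes
(two--dimensional subspaces) containing $z$ are linearly isometric by a map which
fixes $z$. Second, taking $y=-x$, we see that
$$
U_zw=2\pr{Jz}{w}z-w
$$
is an isometric linear involution of $X$. It preserves each subspace containing
$z$.

Suppose now that $z$ is a limit of axes $z_n\ne\pm z$ of norm one. Then $U_{z_n}$
preserves the plane $\spn\{z,z_n\}$, and $0<\|U_{z_n}z-z\|\to0$. Let $P$ be any
plane containing $z$. By the first consequence, $P$ has linear isometries $g_n$
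with $0<\|g_nz-z\|\to0$. The isometry group of $P$ is therefore infinite. Being
compact, it is a closed subgroup of $O(2)$ for a suitable inner product, so it
contains $SO(2)$. Thus $P$ is Euclidean. It follows that
$\|x+sz\|^2=\|x\|^2+s^2$ for all $x\in M$ and $s\in\RR$. For $w=x+sz$ this gives
$$
\|w+z\|^2=\|w\|^2+2s+1=\|w\|^2+2\pr{Jz}{w}+\|z\|^2,
$$
so $z\in\HH(X)$.

Consequently, the axes of norm one outside $\HH(X)$ are isolated in the set of
all axes of norm one. Since $X$ is separable, there are at most countably many of
them.
\end{proof}

In order to find axes we look at signs. Call a triple $(x,z,u)$ of vectors
\emph{alternating} if
$$
\pr{J(x-z)}{u}>0,\qquad \pr{Jx}{u}<0,\qquad \pr{J(x+z)}{u}>0.
$$
The next lemma is the main step of the paper. Its exceptional set is chosen by
the standard argument for the generic continuity of set--valued mappings
(cf. \cite{Fo}).

\begin{lem}\label{lem:par}
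Let $X$ be separable. There is a meager set $D\subset X$, containing $0$, with
the following property. If $v\notin D$, $z\in L(v)$ and $x\in G(v)$, then there
is no $u\in X$ for which $(x,z,u)$ is alternating.
\end{lem}

\begin{proof}
Let $(V_m)$ be a countable base for the topology of $X$, and put
$$
A_m=\{w\ne0\mid L(w)\cap V_m\ne\emptyset\}.
$$
Let $D$ consist of $0$ and the boundaries of the closed sets $\overline{A_m}$.
This set is meager.

Let $v\notin D$, $z\in L(v)$, $x\in G(v)$, and suppose that $(x,z,u)$ is
alternating. Choose $\varepsilon>0$ such that
\begin{equation}\label{eq:signs}
\pr{J(x-z)}{u'}>0,\qquad \pr{J(x+e)}{u'}<0,\qquad \pr{J(x+z+e)}{u'}>0
\end{equation}
whenever $\|e\|<\varepsilon$ and $\|u'-u\|<\varepsilon$. Choose $V_m$ containing
$z$ and contained in the open ball of radius $\varepsilon$ about $z$. Then
$v\in A_m$, so $v$ is an interior point of $\overline{A_m}$. The open set
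$\{v+su'\mid s>0,\ \|u'-u\|<\varepsilon\}$ has $v$ in its closure, and therefore
it meets $A_m$. We obtain vectors
$$
w=v+su'\neq0,\qquad z'=z+e\in L(w),
$$
where $s>0$, $\|u'-u\|<\varepsilon$ and $\|e\|<\varepsilon$.

Consider the parallelogram with vertices
$$
p_0=x,\qquad p_1=p_0-z,\qquad p_2=p_1+z'=x+e,\qquad p_3=p_2+z=p_0+z'.
$$
Put $a_i=\pr{Jp_i}{v}$ and $b_i=\pr{Jp_i}{w}$. Since $b_i-a_i=s\pr{Jp_i}{u'}$,
the inequalities \eqref{eq:signs} give
$$
b_0<a_0,\qquad b_1>a_1,\qquad b_2<a_2,\qquad b_3>a_3.
$$
By Lemma \ref{lem:L}(2), the two numbers in each of the pairs $(a_0,a_1)$,
$(b_1,b_2)$, $(a_2,a_3)$, $(b_3,b_0)$ have the same sign. Starting from $a_0=0$,
we find successively
$$
a_1=0,\quad b_1>0,\quad b_2>0,\quad a_2>0,\quad a_3>0,\quad b_3>0,\quad b_0>0.
$$
This contradicts $b_0<a_0=0$.
\end{proof}

Lemma \ref{lem:par} concerns only the points of $G(v)$. We now use the additive
directions of other projectors to move an arbitrary point into $G(v)$.

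\begin{lem}\label{lem:line}
Let $X$ be separable with $\dim X\ge3$. If $\dim L(u)\ge j\ge1$ for every
$u\ne0$, then $h(X)\ge j+1$.
\end{lem}

\begin{proof}
Let $(u_n)$ be a dense sequence of nonzero vectors in $X$, and choose
$0\ne z_n\in L(u_n)$. Let $C$ consist of the vectors $z_n$, the axes of norm one
outside $\HH(X)$, and one nonzero vector of $\HH(X)$ if there is any. By Lemma
\ref{lem:axis}, $C$ is countable. By Baire's theorem there is a vector $v$
outside the set $D$ of Lemma \ref{lem:par} such that
\begin{equation}\label{eq:generic}
\pr{Jc}{v}\ne0\qquad\text{for all } c\in C.
\end{equation}

We first show that there is no alternating triple $(x,z,u)$ with $z\in L(v)$. If
there were one, by density we could take $u=u_n$ for some $n$. For $a\ne0$ we have
$$
\pr{J(x+az_n)}{v}=a\pr{J(z_n+x/a)}{v}.
$$
By \eqref{eq:generic}, this has opposite signs as $a\to+\infty$ and as
$a\to-\infty$. Hence $x'=x+az_n\in G(v)$ for some $a\in\RR$. Since
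$az_n\in L(u_n)$, Lemma \ref{lem:L}(2) shows that $(x',z,u_n)$ is still
alternating. This contradicts Lemma \ref{lem:par}.

Three linearly independent functionals can be given arbitrary values at a
suitable vector $u$. We conclude that
\begin{equation}\label{eq:dep}
J(x-z),\ Jx,\ J(x+z)\ \text{ are linearly dependent for all } x\in X,\ z\in L(v).
\end{equation}

Next we show that every nonzero $z\in L(v)$ is an axis. It suffices to consider
$x\notin\RR z$. Fix $n\ge1$ and put $f_m=J(x+mz/n)$ for $m\in\mathbb Z$. Any two
of the $f_m$ are linearly independent, and any three consecutive ones are
dependent by \eqref{eq:dep}. So $\spn\{f_m,f_{m+1}\}$ does not depend on $m$, and
it equals $P=\spn\{Jx,J(x+z)\}$. Thus $J(x+tz)\in P$ for all rational $t$, and by
weak continuity for all real $t$. Also $Jz\in P$, because $Jz$ is the weak limit
of $J(x+tz)/t$ as $t\to\infty$. Hence $P=\spn\{Jx,Jz\}$, and $z$ is an axis.

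By \eqref{eq:generic}, the subspace $L(v)\subset G(v)$ does not meet $C$.
Therefore $L(v)\subset\HH(X)$. In particular $\HH(X)\ne\{0\}$, so $C$ contains a
vector of $\HH(X)$, and the inclusion is proper. It follows that $h(X)\ge j+1$.
\end{proof}

We shall apply Lemma \ref{lem:line} to quotients of $X$. This yields Hilbert
summands in subspaces of $X^*$, which have to be compared with one another.

\begin{lem}\label{lem:sub}
Let $B$ be a closed subspace of a space $E$.
\begin{enumerate}
\item[$(1)$] $\HH(E)\cap B\subset\HH(B)$ and $d(B)\le d(E)$.
\item[$(2)$] If $E=B+\HH(E)$, then $\HH(B)=\HH(E)\cap B$ and $d(B)=d(E)$.
\item[$(3)$] $d(E)$ is the supremum of $d(F)$ over the finite--dimensional
subspaces $F\subset E$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) is immediate from \eqref{eq:H}.

(2) Let $z\in\HH(B)$, and let $x=b+y$ with $b\in B$ and $y\in\HH(E)$. Since
$\pr{Jy}{z}=\pr{Jz}{y}$, we have
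\begin{align*}
\|x+z\|^2&=\|b+z\|^2+2\pr{Jy}{b+z}+\|y\|^2\\
&=\big(\|b\|^2+2\pr{Jy}{b}+\|y\|^2\big)+2\pr{Jz}{b+y}+\|z\|^2\\
&=\|x\|^2+2\pr{Jz}{x}+\|z\|^2.
\end{align*}
So $z\in\HH(E)$. Hence $\HH(B)=\HH(E)\cap B$, and $B/\HH(B)$ is isomorphic to
$E/\HH(E)$.

(3) Let $F_0\subset E$ be finite--dimensional with $F_0\cap\HH(E)=\{0\}$. Choose a
finite--dimensional $F\supset F_0$ for which $F_0\cap\HH(F)$ has the least
dimension. By (1), this intersection is unchanged when $F$ is replaced by
$F+\RR x$, for any $x\in E$. So its elements lie in $\HH(E)$, and it is $\{0\}$.
Thus $d(F)\ge\dim F_0$. Together with (1), this proves (3).
\end{proof}

\begin{lem}\label{lem:hyp}
Let $W\neq\{0\}$ be separable and let $j\ge2$. If $h(E)\ge j$ for every closed
hyperplane $E$ of $W$, then $h(W)\ge j+1$.
\end{lem}

\begin{proof}
Let $(f_n)$ be a dense sequence of nonzero functionals in the separable space
$W^*$. Put $E_n=\Ker(f_n)$ and choose $0\ne y_n\in\HH(E_n)$. By Baire's theorem
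there is $f\in W^*$ such that $f(y_n)\ne0$ for all $n$, and such that $f$ does not
vanish identically on $\HH(W)$ unless $\HH(W)=\{0\}$. Put $E=\Ker(f)$. Then
$E_n=(E\cap E_n)+\HH(E_n)$, so Lemma \ref{lem:sub} gives
\begin{equation}\label{eq:transfer}
\HH(E)\cap E_n\subset\HH(E\cap E_n)\subset\HH(E_n).
\end{equation}

We claim that $\HH(E)\subset\HH(W)$. Let $0\ne z\in\HH(E)$. We have to verify
\eqref{eq:H} for $x\in W\setminus E$. Since $j\ge2$, there is $y\in\HH(E)$
independent of $z$. Choose $g\in W^*$ with $g(z)=g(x)=0$ and $g(y)=1$. Along a
subsequence for which $f_n\to g$ and $f_n(y)\neq0$, put
$$
z_n=z-\frac{f_n(z)}{f_n(y)}\,y,\qquad x_n=x-\frac{f_n(x)}{f_n(y)}\,y.
$$
Then $x_n\in E_n$, and $z_n\in\HH(E_n)$ by \eqref{eq:transfer}. So \eqref{eq:H}
holds for $x_n$ and $z_n$. As $x_n\to x$ and $z_n\to z$, it holds for $x$ and $z$.
This proves the claim. By the choice of $f$ the inclusion is proper, and so
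$h(W)\ge j+1$.
\end{proof}

\begin{lem}\label{lem:inf}
If $d(W)=\infty$, then $W$ has a separable closed subspace $Z$ of infinite
dimension and infinite codimension with $\HH(Z)=\{0\}$.
\end{lem}

\begin{proof}
We first prove the following claim: if $d(E)=\infty$ and $F\subset E$ is
finite--dimensional, then some closed hyperplane $E'$ of $E$ contains $F$ and has
$d(E')=\infty$. By Lemma \ref{lem:sub}(1) and (3), there are closed hyperplanes
$E_n\supset F$ of $E$ with $d(E_n)\ge n$. We may assume that each $d(E_n)$ is
finite. Then $\HH(E_n)$ is infinite--dimensional, so it contains a vector
$y_n\notin F$. Baire's theorem in $F^\perp\subset E^*$ gives $f\in F^\perp$ with
$f(y_n)\ne0$ for all $n$. For $E'=\Ker(f)$, Lemma \ref{lem:sub}(1) and (2) yield
$$
d(E')\ge d(E'\cap E_n)=d(E_n)\ge n\qquad\text{for all } n,
$$
as claimed.

Now put $W_0=W$ and $F_0=\{0\}$. Given $F_{n-1}\subset W_{n-1}$ with
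$d(W_{n-1})=\infty$, choose a finite--dimensional $F_n$ with
$F_{n-1}\subset F_n\subset W_{n-1}$ and $d(F_n)\ge n$. Then choose a closed
hyperplane $W_n\supset F_n$ of $W_{n-1}$ with $d(W_n)=\infty$. The closure $V$ of
$\bigcup_nF_n$ is separable and has $d(V)=\infty$. It lies in every $W_n$, so it
has infinite codimension. The subspace $Z$ in the decomposition
$V=\HH(V)\oplus_2Z$ of Lemma \ref{lem:H}(2) has the required properties.
\end{proof}

We can now prove the main result. Recall from Lemma \ref{lem:L}(1) that
$\dim L(N)$ is the number of independent vectors, modulo $N$, on which $\pi_N$ is
quasi--additive.

\begin{thm}\label{thm:main}
Let $X$ be a real, reflexive, strictly convex and smooth Banach space, and let
$N$ range over its closed subspaces.
\begin{enumerate}
\item[$(1)$] If $2\le r<\dim X$, then
$$
\min_{\codim N=r}\dim L(N)=\max\{r-d(X),\,0\}.
$$
\item[$(2)$] If $X$ is separable and $1\le k\le\dim X-2$, then
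$$
\min_{\dim N=k}\dim L(N)=\max\{h(X)-k,\,0\}.
$$
\item[$(3)$] If $d(X)<\infty$, then $\dim L(N)=\infty$ for every $N$ of infinite
codimension. If $d(X)=\infty$, then $L(N)=\{0\}$ for some $N$ of infinite
dimension and infinite codimension.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with the lower bounds. If $z\in\HH(X)\cap G(N)$ and $x\in G(N)$, then
$J(x+z)=Jx+Jz\in N^\perp$. So $\HH(X)\cap G(N)\subset L(N)$, and Lemma
\ref{lem:H}(4) gives
$$
\dim L(N)\ge\dim\big(\HH(X^*)\cap N^\perp\big).
$$
The last intersection has codimension at most $d(X)$ in $N^\perp$, and
codimension at most $\dim N$ in $\HH(X^*)$. This proves the inequalities $\ge$ in
(1) and (2), and the first assertion of (3).

For the upper bounds, let $N_0$ be a closed subspace such that $N_0^\perp$ is
separable and has dimension at least $3$. Since $(X/N_0)^*=N_0^\perp$, the same is
true of $X/N_0$. Lemmas \ref{lem:L}(3), \ref{lem:line} and \ref{lem:H}(4) show
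that, for $j\ge1$,
\begin{equation}\label{eq:key}
\dim L(N_0+\RR v)\ge j\ \text{ for all } v\notin N_0
\quad\Longrightarrow\quad h(N_0^\perp)\ge j+1.
\end{equation}

(1) Suppose that $\dim L(N)\ge j\ge1$ whenever $\codim N=r$. By \eqref{eq:key},
every $(r+1)$--dimensional subspace $E\subset X^*$ has $h(E)\ge j+1\ge2$. By Lemma
\ref{lem:hyp} and induction on $m$, every $(r+m)$--dimensional subspace
$E\subset X^*$ with $m\ge1$ has $h(E)\ge j+m$, that is, $d(E)\le r-j$. Lemma
\ref{lem:sub} now gives $d(X)=d(X^*)\le r-j$. Thus $j\le r-d(X)$.

(2) Suppose that $\dim L(N)\ge j\ge1$ whenever $\dim N=k$. The space $X^*$ is
separable. By \eqref{eq:key}, every closed subspace $E\subset X^*$ of codimension
$k-1$ has $h(E)\ge j+1$. By Lemma \ref{lem:hyp} and induction on $m$, every closed
subspace $E$ of codimension $k-m$, $1\le m\le k$, has $h(E)\ge j+m$. For $m=k$ we
get $h(X)=h(X^*)\ge j+k$. Thus $j\le h(X)-k$.

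(3) Let $d(X)=\infty$. Apply Lemma \ref{lem:inf} to $X^*$, and write the resulting
subspace as $Z=N_0^\perp$. Then $N_0$ has infinite dimension and infinite
codimension. Since $h(Z)=0$, the implication \eqref{eq:key} with $j=1$ shows that
$L(N_0+\RR v)=\{0\}$ for some $v\notin N_0$.
\end{proof}

\begin{rem}
The restrictions on $r$ and $k$ are needed, because $\pi_N$ is linear in every
space when $N=\{0\}$ or $\codim N\le1$. Separability is needed in (2). Indeed, let
$X=\ell_p(\Gamma)$ with $\Gamma$ uncountable, $1<p<\infty$ and $p\ne2$. A
finite--dimensional subspace $N$ is supported on a countable set, and $L(N)$
contains every coordinate vector outside this set. On the other hand $h(X)=0$; see
the proof of Corollary \ref{cor:Lp}. Smoothness is assumed here as in
\cite[Theorem 3.4]{CX1}. The classical linearity theorems do not need it, and we
do not know whether it can be omitted from Theorem \ref{thm:main}.
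\end{rem}

For our class of spaces, the classical theorems are the extreme case of Theorem
\ref{thm:main}.

\begin{cor}[cf. \cite{Hi,Ka,RS,Si}]
Let $X$ be reflexive, strictly convex and smooth. Suppose that $\pi_N$ is linear
for all closed $N$ of a fixed codimension $r$ with $2\le r<\dim X$, or for all $N$
of a fixed dimension $k$ with $1\le k\le\dim X-2$. Then $X$ is a Hilbert space.
\end{cor}

\begin{proof}
If $\pi_N$ is linear, then $\dim L(N)=\codim N$. In the first case, Theorem
\ref{thm:main}(1) gives $d(X)=0$. In the second case, Theorem \ref{thm:main}(2)
shows that every $(k+2)$--dimensional subspace of $X$ is Euclidean, so the
parallelogram law holds in $X$.
\end{proof}

The theorem also has a geometric meaning. The shadow boundary of a smooth convex
body in the direction $v$ is the set of boundary points at which the tangent
hyperplane is parallel to $v$. Blaschke's theorem \cite{Bl} characterizes
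ellipsoids by the flatness of all shadow boundaries. For the bodies below it is
the case $j=n-2$ of the next corollary. The case $j=1$ describes the bodies for
which the cone over each shadow boundary is a union of parallel lines.

\begin{cor}
Let $K\subset\RR^n$ be an origin--symmetric, smooth, strictly convex body, and let
$1\le j\le n-2$. The following statements are equivalent:
\begin{enumerate}
\item[$(1)$] for every direction, the cone with vertex $0$ over the shadow
boundary of $K$ is invariant under translation by some $j$--dimensional subspace;
\item[$(2)$] $K$ is the unit ball of a space of the form $\ell_2^{j+1}\oplus_2Z$.
\end{enumerate}
\end{cor}

\begin{proof}
In the space with unit ball $K$, the cone over the shadow boundary in the
direction $v$ is $G(v)$. Apply Theorem \ref{thm:main}(2) with $k=1$, and Lemma
\ref{lem:H}.
\end{proof}

\section{Existence of perturbations satisfying the quasi--additivity hypothesis}

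We now apply Theorem \ref{thm:main} to the problem stated in the introduction. As
before, $X$ and $Y$ are real, reflexive, strictly convex and smooth.

($\mathbf{i}$) We begin with the hypothesis \eqref{eq:QA} alone. It says that
$\Ran(\delta T)\subset Q(T^M)$. So $T$ has a perturbation of rank $j\le\dim X$
satisfying \eqref{eq:QA} if and only if $\dim Q(T^M)\ge j$.

\begin{prop}\label{prop:Q}
Let $T\in B(X,Y)$ have closed range, and put $N=\Ker(T)$, $R=\Ran(T)$. Then $T$ is
injective on $L(N)$, and
$$
Q(T^M)=T(L(N))\oplus L(R),\qquad Q(T^M)\cap R=T(L(N)).
$$
\end{prop}

\begin{proof}
Injectivity follows from $N\cap L(N)=\{0\}$. We use the identities
$T^M=T^M\pi_R$ and $T^MT=I_X-\pi_N$. If $w\in L(R)$, then $\pi_R(y+w)=\pi_Ry$ for
all $y$. Hence $T^M(y+w)=T^My$ and $T^Mw=0$, so $w\in Q(T^M)$. Next let
$z\in L(N)$ and $y\in Y$, and write $\pi_Ry=Tx$. Then $\pi_R(y+Tz)=T(x+z)$, so
$$
T^M(y+Tz)=x+z-\pi_N(x+z)=(x-\pi_Nx)+z=T^My+T^MTz.
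$$
Thus $Tz\in Q(T^M)$.

Conversely, let $w\in Q(T^M)$. Since $TT^M=\pi_R$, we have
$w\in Q(\pi_R)=R\oplus L(R)$. Write $w=Tz+w'$ with $z\in G(N)$ and $w'\in L(R)$.
Then $Tz=w-w'\in Q(T^M)$, and so $z\in Q(T^MT)=Q(\pi_N)$. By Lemma
\ref{lem:L}(1), $z\in L(N)$. Both formulas follow, since $R\cap L(R)=\{0\}$.
\end{proof}

\begin{thm}\label{thm:Q}
Let $X,Y$ be reflexive, strictly convex and smooth, with $Y$ separable. If
$2\le r<\dim X$ and $r\le\dim Y-2$, then
$$
\min_{T\in B(X,Y),\ \rank T=r}\dim Q(T^M)=\max\{r-d(X),0\}+\max\{h(Y)-r,0\}.
$$
In particular, every operator of rank $r$ has a nonzero perturbation satisfying
\eqref{eq:QA} if and only if $d(X)<r$ or $h(Y)>r$.
\end{thm}

\begin{proof}
Any closed subspace of $X$ of codimension $r$ and any subspace of $Y$ of dimension
$r$ are the kernel and the range of some $T\in B(X,Y)$. So the formula follows
from Proposition \ref{prop:Q} and Theorem \ref{thm:main}(1) and (2).
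\end{proof}

($\mathbf{ii}$) Next we consider the simplest expression. Let $T\in B(X,Y)$ have
closed range. Call $\delta T\in B(X,Y)$ an \emph{admissible perturbation} of $T$
if \eqref{eq:QA} holds, $\|T^M\delta T\|<1$, the operator $\bar T=T+\delta T$ has
closed range, and
\begin{equation}\label{eq:simple}
\bar T^M=(I_X+T^M\delta T)^{-1}T^M.
\end{equation}
By \cite[Theorem 3.4]{CX1}, if the first three conditions hold, then
\eqref{eq:simple} is equivalent to
\begin{equation}\label{eq:CX}
\Ran(\delta T)\subset\Ran(T)\quad\text{and}\quad\Ker(T)\subset\Ker(\delta T).
\end{equation}

\begin{thm}\label{thm:adm}
Let $X,Y$ be reflexive, strictly convex and smooth, and let $j\ge1$.
\begin{enumerate}
\item[$(1)$] Let $2\le r<\dim X$ and $j\le r\le\dim Y$. Every $T\in B(X,Y)$ of
rank $r$ has an admissible perturbation of rank $j$ if and only if $X=H\oplus_2Z$
with $H$ a Hilbert space and $\dim Z\le r-j$.
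\item[$(2)$] Let $X$ be separable and $1\le k\le\dim X-2$. Every $T\in B(X,X)$
with closed range and $k$--dimensional kernel has an admissible perturbation of
rank $j$ if and only if $X=\ell_2^{k+j}\oplus_2Z$ for some $Z$.
\item[$(3)$] Let $\dim X=\infty$. Every bounded operator with
infinite--dimensional kernel from $X$ onto an infinite--dimensional reflexive,
strictly convex and smooth space has an admissible perturbation of rank $j$ if and
only if $X=H\oplus_2Z$ with $H$ a Hilbert space and $\dim Z<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $T$ have closed range and kernel $N$. We claim that $T$ has an admissible
perturbation of rank $j$ if and only if $\dim L(N)\ge j$. If $\delta T$ is
admissible, then \eqref{eq:CX} and Proposition \ref{prop:Q} give
$\Ran(\delta T)\subset T(L(N))$. Conversely, let $P$ be a bounded linear projector
of the target space onto a $j$--dimensional subspace of $T(L(N))$, and put
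$\delta T=\varepsilon PT$ with $\varepsilon>0$. This operator has rank $j$ and
satisfies \eqref{eq:QA} and \eqref{eq:CX}. The range of
$\bar T=(I+\varepsilon P)T$ is closed, and $\|T^M\delta T\|<1$ for small
$\varepsilon$. This proves the claim.

In each of the three cases, every closed subspace $N$ of the relevant dimension
and codimension occurs as a kernel. This is clear in (1). In (2) we take a bounded
linear projector with kernel $N$, and in (3) the quotient map onto $X/N$. The
assertions now follow from Theorem \ref{thm:main} and Lemma \ref{lem:H}.
\end{proof}

($\mathbf{iii}$) We close with two families of examples. In the first, some
operators satisfy \eqref{eq:QA} only for $\delta T=0$. The second shows that every
threshold $m\ge2$ for the rank occurs.

\begin{cor}\label{cor:Lp}
Let $p,q\in(1,\infty)\setminus\{2\}$ and $r\ge2$.
\begin{enumerate}
\item[$(1)$] Let $X=L_p(\mu)$ and $Y=L_q(\nu)$ be infinite--dimensional, with $Y$
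separable. There is $T\in B(X,Y)$ of rank $r$ such that $T^M$ is quasi--additive
on no nonzero vector.
\item[$(2)$] Let $X=\ell_2\oplus_2\ell_p^m$ with $2\le m<\infty$, and let $Y$ be
an infinite--dimensional reflexive, strictly convex and smooth space. Every
$T\in B(X,Y)$ of rank $r$ has a nonzero admissible perturbation if and only if
$r>m$.
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{eq:H}, a plane which contains a nonzero vector of $\HH(X)$ is Euclidean.
In an $L_p$--space of dimension at least $2$, each vector lies in the span of two
disjointly supported nonzero functions, and this span is isometric to $\ell_p^2$.
Hence such a space has $h=0$ when $p\ne2$. So $d(X)=\infty$ and $h(Y)=0$ in (1),
while $d(X)=m$ in (2). Now (1) follows from Theorem \ref{thm:Q}. By \eqref{eq:CX},
an admissible perturbation of an operator of rank $r$ has rank at most $r$, so (2)
follows from Theorem \ref{thm:adm}(1).
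\end{proof}

\end{document}
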